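\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Wc}{\mathcal W}
\newcommand{\h}{{\bm h}}
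\newcommand{\Hel}{\mathsf H}
\newcommand{\cc}{\mathsf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\std}{\mathrm{std}}

\begin{document}

\title{Continuous-time q-learning for mean-field control with common noise:\\ sharp sampling error of the martingale condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ren, Wei, Yu and Zhou stated that, in mean-field control with controlled common noise, the expected error of the martingale orthogonality condition vanishes as the grid $\Dc$ for sampling actions is refined. We strengthen this to an estimate along the paths of the common noise. The coefficients are only Lipschitz, both volatilities may be controlled and degenerate, and no regularity of a Kolmogorov equation is assumed. The main step bounds the Wasserstein distance between the sampled and the relaxed conditional state distributions, uniformly in time. For a class of policies that contains Gibbs and Gaussian policies, this distance and the martingale error have order $|\Dc|^{1/2}$ when the action has a bounded effect and the initial law has finite entropy. Gaussian actions and singular initial laws cost only logarithmic factors. Examples show that the order $1/2$ is optimal. The proof combines a conditional mimicking theorem with a bound on the information that the state carries about the current action.
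\end{abstract}

\section{Introduction}

In mean-field control (MFC), a social planner steers a large population of cooperative agents. When the model is unknown, she explores by assigning randomized policies. Continuous-time reinforcement learning describes such policies through relaxed dynamics, whose coefficients are averaged over the action \cite{WZZ}, and learns from martingale conditions along these dynamics \cite{JZ22,JZ23,WY}. The data, however, come from agents who draw an action at each point of a time grid $\Dc$ and hold it until the next one.

Ren, Wei, Yu and Zhou \cite{RI,RII} developed q-learning for MFC with controlled common noise. For a test policy $\h$, the value function and the integrated q-function (Iq-function) define a process $M^\h$ along the relaxed conditional law $\mu_s$. Its observable counterpart $M^{\Dc,\h}$ uses the sampled conditional law $\mu^\Dc_s$. Their algorithms rest on \cite[Theorem 3.4]{RII}, which states that for each square-integrable test process $\eta$ adapted to the common noise,
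\begin{equation}\label{eq:source}
\lim_{|\Dc|\to0}\Big|\E\int_0^T\eta_s\,d(M^\h_s-M^{\Dc,\h}_s)\Big|=0 .
\end{equation}
A bound of order $|\Dc|^{1/2}$ appears in their proof. It is drawn from \cite[Lemma 3.4]{RI}, which assumes that a Kolmogorov equation on the Wasserstein space has a classical solution with Lipschitz second derivatives. Moreover, that lemma controls $|\E[f(\mu^\Dc_s)-f(\mu_s)]|$, whereas the argument needs $\E|f(\mu^\Dc_s)-f(\mu_s)|^2$. Under common noise these are different quantities.

For a single agent, Jia, Ouyang and Zhang \cite{JOZ} obtained weak order one under smoothness conditions, also for the bias of martingale orthogonality conditions. They obtained strong order $1/2$ for uncontrolled volatility, and showed that strong convergence of the state can fail otherwise. For mean-field models with controlled common noise and general discrete shocks, Jia, Wei, Yu and Yuan \cite{JWYY} proved convergence in law of the conditional distributions. We know of no earlier rate for $\Wc_2(\mu_s^\Dc,\mu_s)$ with controlled, degenerate, Lipschitz volatilities.

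This paper makes three contributions.
\begin{itemize}
\item[(i)] We estimate $e_\Dc:=(\E\sup_s\Wc_2^2(\mu^\Dc_s,\mu_s))^{1/2}$ in Theorem \ref{thm:flow}. It tends to zero whenever the model and the averaged coefficients are Lipschitz. For the policies of Assumption \ref{ass:policy}, we obtain $e_\Dc\le C|\Dc|^{1/2}$ if the action has a bounded effect and the initial law has finite entropy. The same bound holds up to logarithms for Gaussian actions and for any initial law.
\item[(ii)] Theorem \ref{thm:mart} proves \eqref{eq:source} without the Kolmogorov assumption and uniformly over the unit ball of $L^2$. Under fourth moments and a local Lipschitz condition on the rewards and the approximators, it gives
\[
\E\sup_{s\le T}\Big|\int_0^s\eta_r\,d(M^\h_r-M^{\Dc,\h}_r)\Big|\le C_q\|\eta\|_{L^q}\big(|\Dc|^{1/2}+e_\Dc\big),\qquad q>2 .
\]
The absolute value is inside the expectation, so the bound controls the error in each episode and not only its mean. A rate for the learnt parameters follows.
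\item[(iii)] We show that the order $1/2$ is optimal for both estimates. This is so even for a smooth elliptic model at its true value function and Iq-function.
\end{itemize}

The idea of the proof is the following. The sampled flow is itself a relaxed flow, in which the policy is replaced by the conditional law of the held action given the current state. This law is close to the policy if the state says little about the action. The information revealed in one step is bounded by the change in the entropy of the population, and these changes telescope. Several ingredients are borrowed. Mimicking goes back to Gy\"ongy \cite{Gy}, and we use the conditional superposition theorem of Lacker, Shkolnikov and Zhang \cite{LSZ}. Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} used mimicking to bound Wasserstein errors of the Euler scheme for smooth elliptic diffusions. Entropy increments measure the information on a single step in the work of Kaimanovich and Vershik \cite{KV} on random walks. Relative entropies of conditional laws appear in coarse-graining \cite{LL}. Lemma \ref{lem:entropy} can be seen as a discrete relative of the dissipation estimates for degenerate Fokker--Planck equations in \cite{LBL}.

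Section \ref{sec:setup} describes the model. Section \ref{sec:flow} compares the two conditional laws, and Section \ref{sec:mart} treats the martingale condition. Section \ref{sec:ex} contains the lower bounds.

\paragraph{Notations} We write $|\cdot|$ for the Frobenius norm, $\Wc_2$ for the Wasserstein distance, and $\|\nu\|_j=(\int|x|^j\nu(dx))^{1/j}$. We set $\Ent(\nu)=\int\nu\log\nu\,dx$ if $\nu$ has a density and $\Ent(\nu)=\infty$ otherwise. This functional is convex and satisfies $\Ent(\nu)\ge-\frac d2\log2\pi-\frac12\|\nu\|_2^2$ on $\Pc_2(\R^d)$.

The Hellinger distance between finite measures with densities $f,g$ is given by $\Hel^2=\int(\sqrt f-\sqrt g)^2$. It is a metric that does not increase under Markov kernels, and $\Hel^2$ is jointly convex. For probability measures, $\Hel^2$ is at most the relative entropy $\KL$, and $\Hel^2(\Lc(X),\Lc(Y))\le2\P(X\ne Y)$. The letters $G,G',G_0$ denote standard Gaussian vectors in $\R^d$, independent of everything else. The Gaussian formula for $\Hel$ and convexity give
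\begin{equation}\label{eq:gauss}
\Hel^2\big(\Lc(X+\epsilon G),\Lc(Y+\epsilon G)\big)\le\frac{\E|X-Y|^2}{4\epsilon^2}.
\end{equation}

\section{Setup and Preparations}\label{sec:setup}

\subsection{Sampled and relaxed dynamics}

The initial time is $0$. The probability space carries an $n$-dimensional common Brownian motion $B$, an $m$-dimensional Brownian motion $W$, an initial state $\xi\sim\mu\in\Pc_2(\R^d)$, and uniform variables for drawing actions, all independent. Let $\G=(\Gc_s)$ be the filtration of $B$, and let $\E_1=\E[\,\cdot\,|\Gc_T]$. We collect the coefficients and the drivers as
\[
\Theta=(b,\sigma,\sigma_o)\in\V:=\R^{d\times(1+m+n)},\qquad Z_s=(W_s,B_s),\qquad\bZ_s=(s,W_s,B_s).
\]
Fix a policy $\h(da|s,x,\nu)$ on the action space $\Ac$ and a grid $\Dc=\{0=s_0<\dots<s_N=T\}$. Put $\Delta_k=s_{k+1}-s_k$, and assume $\Delta:=|\Dc|=\max_k\Delta_k\le1$. The sampled state starts from $\xi$ and solves
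\begin{equation}\label{eq:sampled}
dX^\Dc_s=\Theta(s,X^\Dc_s,\mu^\Dc_s,a_k)\,d\bZ_s\quad\text{on }[s_k,s_{k+1}),\qquad\mu^\Dc_s=\Lc(X^\Dc_s|\Gc_s).
\end{equation}
Given the past, $a_k$ has law $\h(\cdot|s_k,X_k,\mu^\Dc_k)$, where $X_k=X^\Dc_{s_k}$ and $\mu^\Dc_k=\mu^\Dc_{s_k}$. We write $\theta_k=\Theta(s_k,X_k,\mu_k^\Dc,a_k)$, and $\delta(s)=s_k$ on $[s_k,s_{k+1})$.

Let $f_\h=\int f\,\h(da)$ and $\std_\h(f)=((ff^\top)_\h-f_\h f_\h^\top)^{1/2}$. As in \cite{RI,RII}, the relaxed state starts from $\xi$ and solves
\begin{equation}\label{eq:relaxed}
dX_s=\Theta_\h\,d\bZ_s+\std_\h(\sigma)\,d\overline W_s+\std_\h(\sigma_o)\,d\overline B_s,\qquad\mu_s=\Lc(X_s|\Gc_s).
\end{equation}
The coefficients are evaluated at $(s,X_s,\mu_s)$, and $\overline W,\overline B$ are further independent $d$-dimensional Brownian motions. The following assumption is in force throughout.

\begin{Assumption}\label{ass:model}
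All data are measurable, and there are $K\ge1$ and $p>2$ such that:
\begin{enumerate}[label=\upshape(\roman*)]
\item each $f$ among $\Theta(\cdot,a)$, $a\in\Ac$, and $\Theta_\h$, $\std_\h(\sigma)$, $\std_\h(\sigma_o)$ satisfies
\begin{equation}\label{eq:lip}
|f(s,x,\nu)-f(s',x',\nu')|\le K\big((1+|x|+\|\nu\|_2)|s-s'|^{1/2}+|x-x'|+\Wc_2(\nu,\nu')\big);
\end{equation}
\item $\int|\Theta(s,x,\nu,a)|^p\,\h(da|s,x,\nu)\le K^p(1+|x|+\|\nu\|_2)^p$.
\end{enumerate}
\end{Assumption}

The Lipschitz property of the averaged coefficients is what \cite[Section 2.2]{RI} uses for the well-posedness of \eqref{eq:relaxed}. Some regularity in time is unavoidable, since \eqref{eq:sampled} sees the policy only on the grid. The sharp rate requires one more condition.

\begin{Assumption}\label{ass:policy}
There are a Polish probability space $(\mathsf U,\lambda)$, a function $L\ge1$ with $\int L^4d\lambda\le K$, an $\Ac$-valued map $\phi(s,x,\nu,u)$, and probability densities $w(s,x,\nu,\cdot)$ with respect to $\lambda$, with values in $[K^{-1},K]$, such that $\h(\cdot|s,x,\nu)$ is the image of $w(s,x,\nu,\cdot)\lambda$ under $\phi(s,x,\nu,\cdot)$. The maps $w$ and $\Theta^\phi(s,x,\nu,u):=\Theta(s,x,\nu,\phi(s,x,\nu,u))$ are Lipschitz in $x$ with constants $K$ and $L(u)$, respectively, and $|\Theta^\phi(s,x,\nu,u)|\le L(u)(1+|x|+\|\nu\|_2)$.
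\end{Assumption}

\begin{Remark}
Let $\Theta$ have linear growth. If $\Theta$ is Lipschitz in $a$, Assumption \ref{ass:policy} covers Gaussian policies $\Nc(\mathsf m,\mathsf s\mathsf s^\top)$ whose $\mathsf m$ and $\mathsf s$ are Lipschitz in $x$ with linear growth: take $w=1$, $\phi=\mathsf m+\mathsf su$ and $L=C(1+|u|)$. This includes the linear-quadratic policies of \cite{RI,RII}. On a compact action set, it covers Gibbs densities proportional to $e^{Q(s,x,\nu,a)}$ with $Q$ bounded and Lipschitz in $x$: take $\phi(u)=u$.
\end{Remark}

Constants $C$ depend only on $K,p,T$, the dimensions and $\|\mu\|_2$, and also on $\|\mu\|_4$ where fourth moments of $\mu$ are assumed. In particular they are uniform over grids, and over policies that share the same $K$ and $p$.

\subsection{Moments and averaged coefficients}

Define
\begin{gather*}
\Lambda_j=1+\sup_s\big(\|\mu_s\|_j^2+\|\mu^\Dc_s\|_j^2\big),\qquad\omega_s=\big(\E_1|X^\Dc_s-X^\Dc_{\delta(s)}|^2\big)^{1/2},\\
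\tau(R)=\max_k\E\big[\big(|\theta_k-\Theta_\h(s_k,X_k,\mu^\Dc_k)|-R\big)_+^2\big].
\end{gather*}

\begin{Lemma}\label{lem:moments}
For every $r<\infty$, $\E\Lambda_2^r\le C_r$ and $\E\omega_s^r\le C_r\Delta^{r/2}$. If $p\ge4$ and $\mu\in\Pc_4$, then $\E\Lambda_4^r\le C_r$. The variables $V_k=1+|X_k|+\|\mu_k^\Dc\|_2+|\theta_k|$ satisfy
\begin{equation}\label{eq:condmom}
\E[V_k^p|\xi]\le C(1+|\xi|)^p .
\end{equation}
Hence $V_k^2$ is uniformly integrable over $k$ and $\Dc$, and $\sup_\Dc\tau(R)\to0$ as $R\to\infty$. If $\mu\in\Pc_p$, then $\tau(R)\le C(1+\|\mu\|_p^p)R^{2-p}$.
\end{Lemma}

\begin{proof}
Let $j=2$, or $j=4$ in the case of fourth moments. Apply It\^o's formula to $|X^\Dc_s|^j$ and take $\E_1$, which removes the $dW$-integral and commutes with the $dB$-integral. The drift and the $dB$-coefficient of $y_s=\|\mu^\Dc_s\|_j^j$ are bounded by $C(1+y_s+y_{\delta(s)})$. Since $y_0$ is deterministic, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound all moments of $\sup_sy_s$. The same argument applies to $\mu_s$.

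On each grid interval, $\omega_s^2$ starts from zero, has drift bounded by $C\Lambda_2$, and has $dB$-coefficient bounded by $C\omega_s\Lambda_2^{1/2}$. The $L^r$-norm $y$ of its supremum over the interval thus satisfies $y\le C_r(\Delta+\sqrt{\Delta y})$, so $y\le C_r\Delta$.

As $\mu^\Dc$ is independent of $\xi$, \eqref{eq:condmom} is the usual moment bound for \eqref{eq:sampled} given $\xi$. It yields
\[
\E[V_k^2\one_{\{V_k>R\}}]\le C\E\Big[(1+|\xi|)^2\min\Big\{1,\Big(\frac{1+|\xi|}{R}\Big)^{p-2}\Big\}\Big],
\]
from which the remaining claims follow.
\end{proof}

Write $\theta=(\theta^b,\theta^W,\theta^B)$ for the three blocks of $\theta\in\V$. For $\rho\in\Pc_2(\V)$ with mean $\bar\theta$, let
\[
\cc(\rho)=\Big(\bar\theta^b,\ \Big[\int\big(\theta^W(\theta^W)^\top+(\theta^B-\bar\theta^B)(\theta^B-\bar\theta^B)^\top\big)\rho(d\theta)\Big]^{1/2},\ \bar\theta^B\Big).
\]
Let $\rho_\h(s,x,\nu)$ be the law of $\Theta(s,x,\nu,a)$ under $\h(da|s,x,\nu)$, and put $\cc_\h=\cc(\rho_\h)$.

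The inequality of Araki and Yamagami \cite[Theorem 1]{AY} states that $\||A|-|A'|\|_{HS}\le\sqrt2\|A-A'\|_{HS}$ for Hilbert space operators, where $|A|=(A^*A)^{1/2}$. For square-integrable random matrices $M,M'$ of the same size, apply it to $v\mapsto M^\top v$ and $v\mapsto M'^\top v$ to get
\begin{equation}\label{eq:AY}
\big|(\E MM^\top)^{1/2}-(\E M'M'^\top)^{1/2}\big|^2\le2\E|M-M'|^2 .
\end{equation}
Taking $M=(\sigma_\h,\std_\h(\sigma),\std_\h(\sigma_o))$ shows that $\cc_\h$ satisfies \eqref{eq:lip} with a larger constant. The three idiosyncratic integrals in \eqref{eq:relaxed} can be merged into one. By pathwise uniqueness, $\mu_s$ is therefore also the conditional law of the solution to
\begin{equation}\label{eq:merged}
d\tilde X_s=\cc_\h(s,\tilde X_s,\mu_s)\,d(s,\hat W_s,B_s),\qquad\tilde X_0\sim\mu,
\end{equation}
whenever $\hat W$ is a $d$-dimensional Brownian motion and $\tilde X_0,\hat W,B$ are independent.

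\begin{Lemma}\label{lem:c}
Let $\rho,\rho'\in\Pc_2(\V)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $|\cc(\rho)-\cc(\rho')|^2\le2\Wc_2^2(\rho,\rho')$.
\item For all $\theta_*\in\V$ and $R>0$,
\[
|\cc(\rho)-\cc(\rho')|^2\le CR^2\Hel^2(\rho,\rho')+C\int(|\theta-\theta_*|-R)_+^2\,(\rho+\rho')(d\theta).
\]
\item If $\rho$ is random with $\E\rho\in\Pc_2(\V)$ and $\rho'$ is deterministic, then $|\cc(\E\rho)-\cc(\rho')|^2\le3\E|\cc(\rho)-\cc(\rho')|^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), use \eqref{eq:AY} with $M=(\theta^W,\theta^B-\bar\theta^B)$ under an optimal coupling.

For (ii), project both laws onto the ball of radius $R$ around $\theta_*$. This does not increase $\Hel$, and by (i) it costs at most the integral term. We may thus assume that both laws live on this ball. Let $f,f'$ be their densities with respect to $(\rho+\rho')/2$. Then $|\bar\theta-\bar\theta'|\le R\|f-f'\|_{L^1}\le2R\Hel(\rho,\rho')$. Apply \eqref{eq:AY} under $(\rho+\rho')/2$ to
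\[
M=\big(\bar\theta^W,\sqrt f(\theta^W-\bar\theta^W),\sqrt f(\theta^B-\bar\theta^B)\big)
\]
and its analogue $M'$. Since $\|M-M'\|_{L^2}\le CR\Hel(\rho,\rho')$, the claim follows.

For (iii), treat the outer blocks by Jensen's inequality. For the middle block, use \eqref{eq:AY} with $M=(\cc^W(\rho),\cc^B(\rho)-\E\cc^B(\rho))$ and $M'=(\cc^W(\rho'),0)$.
\end{proof}

\section{Convergence of the Conditional State Distributions}\label{sec:flow}

Recall that $e_\Dc^2=\E\sup_{s\le T}\Wc_2^2(\mu^\Dc_s,\mu_s)$, and set $\ell=1+\min\{\Ent(\mu)_+,\log(1/\Delta)\}$.

\begin{Theorem}[Error of the population flow]\label{thm:flow}
Let $R\ge1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For every grid, $e_\Dc^2\le C(R\Delta^{1/2}+\tau(R))$. In particular, $e_\Dc\to0$ as $|\Dc|\to0$.
\item If Assumption \ref{ass:policy} holds and $N\Delta\le K$, as for a uniform grid, then
\[
e_\Dc^2\le C\big(R^2\ell\Delta+\tau(R)\big).
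\]
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:flow}\,(ii), the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $|\Theta(s,x,\nu,a)-\Theta(s,x,\nu,a')|\le K$ for all arguments, then $e_\Dc^2\le C\ell\Delta$. This is $O(\Delta)$ when $\Ent(\mu)<\infty$.
\item If $\int\exp(|\Theta-\Theta_\h|^2/K)\,\h(da)\le K$ for all $(s,x,\nu)$, then $e_\Dc^2\le C\ell\Delta\log(e/\Delta)$.
\item If $\mu\in\Pc_p$, then $e_\Dc^2\le C(1+\|\mu\|_p^p)(\ell\Delta)^{1-2/p}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Choose $R=K$, $R^2=2K\log(e/\Delta)$ and $R=(\ell\Delta)^{-1/p}$, respectively.
\end{proof}

\subsection{Comparison by mimicking}

We use the following result of \cite[Theorem 1.3]{LSZ}. Let $\hat\cc=(\hat b,\hat\sigma,\hat\sigma_o)$ be a $\G$-progressive random field with $\hat\sigma$ symmetric and nonnegative. Let $(\nu_s)$ be a continuous $\G$-adapted flow of probability measures with $\E\int_0^T\!\int|\hat\cc|^{r}d\nu_s\,ds<\infty$ for some $r>2$. Suppose that, for all $\varphi\in C_c^\infty(\R^d)$,
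\begin{equation}\label{eq:SPDE}
d\langle\varphi,\nu_s\rangle=\big\langle\hat b\cdot\nabla\varphi+\tfrac12\Tr\big((\hat\sigma^2+\hat\sigma_o\hat\sigma_o^\top)\nabla^2\varphi\big),\nu_s\big\rangle ds+\langle\nabla\varphi^\top\hat\sigma_o,\nu_s\rangle dB_s .
\end{equation}
Then there is a filtered extension of the space of $B$, on which $B$ remains a Brownian motion, that carries a Brownian motion $\hat W$ independent of $\Gc_T$ and a continuous adapted process $\hat Y$ with
\[
d\hat Y_s=\hat\cc(s,\hat Y_s)\,d(s,\hat W_s,B_s),\qquad\Lc(\hat Y_s|\Gc_T)=\nu_s .
\]
The theorem is stated there for $n=d$. The general case follows by padding with zero coordinates or columns.

\begin{Lemma}\label{lem:compare}
Let $Y_s=Y_0+\int_0^s\vartheta_r\,d\bZ_r$ with $Y_0\in L^2$ and $\E\int_0^T|\vartheta_s|^{r}ds<\infty$ for some $r>2$. Here $Y$ and $\vartheta$ are adapted to the filtration of $Z$, initially enlarged by variables independent of $Z$. Suppose that for each $k$ and $s\in(s_k,s_{k+1})$ there is a $\sigma$-field $\Kc_s\supset\Gc_s\vee\sigma(Y_s)$ with
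\begin{equation}\label{eq:alpha}
\E\big|\cc(\Lc(\vartheta_s|\Kc_s))-\cc_\h(s_k,Y_s,\mu^\Dc_k)\big|^2\le\alpha_k .
\end{equation}
Then $e_\Dc^2\le C\big(\Delta+\E\sup_s|Y_s-X^\Dc_s|^2+\sum_k\Delta_k\alpha_k\big)$.
\end{Lemma}

\begin{proof}
Put $\varrho=\E\sup_s|Y_s-X_s^\Dc|^2$ and $\nu_s=\Lc(Y_s|\Gc_s)$. Let $\hat\cc(s,y)$ be a progressive version of $\cc(\Lc(\vartheta_s|\Gc_s,Y_s=y))$. Applying It\^o's formula to $\varphi(Y_s)$ and taking $\E_1$ gives \eqref{eq:SPDE}. The integrability condition holds because $|\cc(\rho)|^2\le\int|\theta|^2d\rho$. Let $\hat Y$ and $\hat W$ be as above.

Using an independent uniform variable, choose $\tilde X_0\sim\mu$ optimally coupled with $\hat Y_0$, and solve \eqref{eq:merged}. The pair $(\hat W,B)$ is a Brownian motion in the extended filtration, so it is independent of $\tilde X_0$. Hence $\Lc(\tilde X_s|\Gc_T)=\mu_s$, and by continuity of the flows
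\[
\E\sup_{r\le s}\Wc_2^2(\nu_r,\mu_r)\le y(s):=\E\sup_{r\le s}|\hat Y_r-\tilde X_r|^2 .
\]
The pairs $(\hat Y_s,B)$ and $(Y_s,B)$ have the same law. Lemma \ref{lem:c}\,(iii), applied conditionally on $\Gc_s\vee\sigma(Y_s)$, thus gives
\[
\E|\hat\cc(s,\hat Y_s)-\cc_\h(s_k,\hat Y_s,\mu_k^\Dc)|^2\le3\alpha_k\qquad\text{for a.e. }s\in(s_k,s_{k+1}).
\]
By \eqref{eq:lip} and Lemma \ref{lem:moments},
\[
\E|\cc_\h(s_k,\hat Y_s,\mu_k^\Dc)-\cc_\h(s,\tilde X_s,\mu_s)|^2\le C(\Delta+\varrho+y(s)).
\]
Since $y(0)\le\varrho$, Doob's and Gronwall's inequalities yield $y(T)\le C(\Delta+\varrho+\sum_k\Delta_k\alpha_k)$. Finally, $e_\Dc^2\le2\varrho+2y(T)$.
\end{proof}

To ensure the integrability of $\vartheta$, fix an event $A=\{|\xi|\le R_0\}$ with $R_0$ so large that $\E[(1+|\xi|)^2\one_{A^c}]\le\Delta$. By \eqref{eq:condmom},
\begin{equation}\label{eq:cut}
\P(A^c)+\E[V_k^2\one_{A^c}]\le C\Delta .
\end{equation}

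\begin{proof}[Proof of Theorem \ref{thm:flow}\,(i)]
Take $Y_0=\xi+\epsilon G$ and $\vartheta_s=\one_A\theta_k$ on $[s_k,s_{k+1})$. By \eqref{eq:lip} and \eqref{eq:cut}, $\E\sup_s|Y_s-X_s^\Dc|^2\le C(\epsilon^2+\Delta)$.

Fix $s\in(s_k,s_{k+1})$. Let $\Kc^0_s$ be generated by $\xi$, $(Z_r)_{r\le s}$ and $a_0,\dots,a_{k-1}$, and let $\Kc_s=\Kc_s^0\vee\sigma(Y_s)$. On $A$, and given $\Kc_s^0$, the variable $\theta_k$ has law $\rho=\rho_\h(s_k,X_k,\mu_k^\Dc)$. Also, $Y_s$ equals a known vector plus $\theta_k(\bZ_s-\bZ_{s_k})+\epsilon G$. Let $P_\theta$ be the Gaussian law of $Y_s$ given $\theta_k=\theta$, and let $\hat\rho=\Lc(\theta_k|\Kc_s)$. We compute the squared Hellinger distance between the joint law of $(\theta_k,Y_s)$ and the product of its marginals in two ways. By convexity and \eqref{eq:gauss}, on $A$,
\[
\E[\Hel^2(\hat\rho,\rho)|\Kc_s^0]=\int\Hel^2\Big(P_\theta,\int P_{\theta'}\rho(d\theta')\Big)\rho(d\theta)\le\iint\frac{|(\theta-\theta')(\bZ_s-\bZ_{s_k})|^2}{4\epsilon^2}\rho(d\theta)\rho(d\theta').
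\]
The right side has expectation at most $C\Delta/\epsilon^2$.

On $A$, apply Lemma \ref{lem:c}\,(ii) with $\theta_*=\Theta_\h(s_k,X_k,\mu_k^\Dc)$. Each of the two tail integrals has expectation at most $\tau(R)$. On $A^c$, use \eqref{eq:cut}. Replacing $X_k$ by $Y_s$ in $\cc_\h$ costs $C(\epsilon^2+\Delta)$. Thus \eqref{eq:alpha} holds with
\[
\alpha_k=C\big(R^2\Delta/\epsilon^2+\tau(R)+\epsilon^2+\Delta\big).
\]
Choose $\epsilon^2=R\Delta^{1/2}$ and apply Lemma \ref{lem:compare}. Convergence follows from Lemma \ref{lem:moments} by letting $\Delta\to0$ and then $R\to\infty$.
\end{proof}

\subsection{The information revealed in one step}

For the rest of this section, Assumption \ref{ass:policy} holds and $N\Delta\le K$. We shall smooth only at the scale $\epsilon\sim\Delta^{1/2}$. There the information bound just used is of order one, and it has to be replaced.

By uniqueness in law on each grid interval, $\mu^\Dc$ does not depend on how the actions are drawn. We may therefore take $a_k=\phi(s_k,X_k,\mu_k^\Dc,u_k)$, where $u_k$ has law $w_k(X_k,\cdot)\lambda$ given the past. Here
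\[
w_k(x,u)=w(s_k,x,\mu_k^\Dc,u),\qquad\Theta_k(x,u)=\Theta^\phi(s_k,x,\mu^\Dc_k,u)
\]
are $\Gc_{s_k}$-measurable random fields. Let $\Sigma_k$ consist of the last two blocks of $\Theta_k$. Given the past, $L(u_k)$ has fourth moment at most $K^2$. The increment $z_k=Z_{s_{k+1}}-Z_{s_k}$ is independent of the past and of $u_k$. We use these two facts without further mention.

For $z\in\R^{m+n}$, put $\bz=(\Delta_k,z)$ and
\[
\chi_k(u,z)=\one_{\{L(u)|\bz|\le1/2\}},\qquad F_k(x,u,z)=x+\chi_k(u,z)\Theta_k(x,u)\bz .
\]
The map $F_k(\cdot,u,z)$ is a bi-Lipschitz bijection of $\R^d$, and $\chi_k$ is even in $z$. Since $1-\chi_k\le2L(u)|\bz|$,
\begin{equation}\label{eq:F}
|F_k(x,u,z)-x-\Theta_k(x,u)\bz|\le2L(u)^2|\bz|^2(1+|x|+\|\mu_k^\Dc\|_2).
\end{equation}
Define an auxiliary chain, driven by the same $u_k$ as $X^\Dc$, by
\[
\zeta_0=\xi+\Delta^{1/2}G_0,\qquad\zeta_{k+1}=F_k(\zeta_k,u_k,z_k),\qquad\nu_k=\Lc(\zeta_k|\Gc_{s_k}).
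\]
It stays close to the sampled state:
\begin{equation}\label{eq:close}
\max_k\E|\zeta_k-X_k|^2\le C\Delta .
\end{equation}
Indeed, $D_k=\zeta_k-X_k$ satisfies
\[
D_{k+1}=D_k+\big(\Theta_k(\zeta_k,u_k)-\Theta_k(X_k,u_k)\big)(\Delta_k,z_k)+r_k,
\]
where $r_k$ collects the errors from truncation and from freezing the coefficients of \eqref{eq:sampled}. By \eqref{eq:F} and \eqref{eq:lip}, $\E|r_k|^2\le C\Delta^2(1+\E|D_k|^2)$. Since $\chi_k$ is even, only drift terms contribute to the mean of $r_k$ given the past and $u_k$. This mean therefore has second moment at most $C\Delta^3(1+\E|D_k|^2)$. Hence $\E|D_{k+1}|^2\le(1+C\Delta)\E|D_k|^2+C\Delta^2$, which gives \eqref{eq:close}.

Let $P_k^{u,z}$ be the image of $\nu_k$ under $F_k(\cdot,u,z)$, and define
\[
\iota_k=\E\iint\Hel^2\big(P_k^{u,z_k},P_k^{v,z_k}\big)\lambda(du)\lambda(dv).
\]

\begin{Lemma}\label{lem:entropy}
We have $\sum_{k=0}^{N-1}\iota_k\le C\ell$.
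\end{Lemma}

\begin{proof}
Let $S_k=\E\,\Ent(\nu_k)$. Convexity of $\Ent$ gives $S_0\le\min\{\Ent(\mu),\frac d2\log(1/\Delta)\}$, and \eqref{eq:close} gives $S_k\ge-C$. As $N\Delta\le K$, it suffices to prove, by induction on $k$, that $S_{k+1}$ is finite and
\begin{equation}\label{eq:telescope}
\iota_k\le C(S_k-S_{k+1})+C\Delta .
\end{equation}
We drop the index $k$ from $w,\Theta,\Sigma,F,P,\chi$, write $(x,u,z,y)=(\zeta_k,u_k,z_k,\zeta_{k+1})$, and identify measures with their densities.

\emph{Step 1: an entropy identity.} Given $\Gc_{s_k}$ and $z$, the pair $(x,u)$ has law $\hat w(x,u)\nu_k(dx)\lambda(du)$, where
\[
\hat w(x,\cdot)=\E[w(X_k,\cdot)|\Gc_{s_k},\zeta_k=x]\in[K^{-1},K].
\]
By \eqref{eq:close},
\begin{equation}\label{eq:what}
\E\sup_v|\hat w(x,v)-w(x,v)|^2\le C\Delta,\qquad\text{and so}\qquad\E\log\frac{\hat w(x,u)}{w(x,u)}\le C\Delta .
\end{equation}
The second bound follows from the first because relative entropy is at most the $\chi^2$-divergence.

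Let $\mathsf J=\det\nabla_xF(x,u,z)$, which exists almost surely as $\nu_k$ has a density. For a matrix $M$ of operator norm $\|M\|\le1/2$, the logarithmic series gives $\log\det(I+M)\ge\Tr M-d\|M\|^2$. Take $M=\chi\nabla_x(\Theta\bz)$. The part of $\Tr M$ that is odd in $z$ has mean zero, so $\E\log\mathsf J\ge-C\Delta$.

Let $f$ be the conditional density of $(y,u)$ given $\Gc_{s_k}$ and $z$, and let $\bar f$ be its $y$-marginal. By change of variables,
\[
f(y,u)=\hat w(x,u)P^{u,z}(y)=\hat w(x,u)\nu_k(x)/\mathsf J .
\]
Let $Q(\cdot|y,z)$ be any $\Gc_{s_k}$-measurable family of probability densities on $\mathsf U$, bounded above and away from zero. Then
\[
\E\,\KL(f\,\|\,\bar fQ)=S_k-\E\,\Ent(\bar f)-\E\log\mathsf J+\E\log\frac{\hat w(x,u)}{Q(u|y,z)} .
\]
All terms are finite, since the left side is nonnegative and $\Ent(\bar f)$ is bounded below in terms of the second moment of $\bar f$. The law $\nu_{k+1}$ is the average of $\bar f$ over the $W$-component of $z$. Hence $S_{k+1}\le\E\,\Ent(\bar f)<\infty$, and
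\begin{equation}\label{eq:KL}
\E\,\KL(f\,\|\,\bar fQ)\le S_k-S_{k+1}+C\Delta-\E\log\frac{Q(u|y,z)}{w(x,u)} .
\end{equation}

\emph{Step 2: two choices of $Q$.} If $w\equiv1$, we can take $Q\equiv1$. In general $w$ is only Lipschitz, and we use two kernels whose first-order errors cancel. For $v\in\mathsf U$, put $x_v=y-\Sigma(y,v)z$ and define
\[
Q_1(u|y,z)=\int w(x_v,u)w(y,v)\lambda(dv),\qquad Q_2(u|y,z)=\frac{w(x_u,u)}{\int w(x_v,v)\lambda(dv)} .
\]
Both are probability densities in $u$ with values in $[K^{-2},K^2]$.

Let $x'_v=x+(\Sigma(x,u)-\Sigma(x,v))z$, so that $x'_u=x$. Put $\bar L=L(u)+L(v)$ and $\Lambda=1+|x|+\|\mu_k^\Dc\|_2$. Assumption \ref{ass:policy} and \eqref{eq:F} give
\begin{equation}\label{eq:xv}
|y-x|+|x_v-x|+|x'_v-x|\le C\bar L\Lambda|\bz|,\qquad|x_v-x'_v|\le C\bar L^2\Lambda(\Delta+|z|^2).
\end{equation}
In particular,
\begin{equation}\label{eq:Qw}
\E|Q_i(u|y,z)-w(x,u)|^2\le C\Delta,\qquad i=1,2 .
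\end{equation}
Define $g(u,v,z)=w(x'_v,u)-w(x,u)$, and note that $w(x'_v,v)-w(x,v)=g(v,u,-z)$. Write $\approx$ for equality up to an error whose $L^1$-norm is at most $C\Delta$. Since $w(y,\cdot)$ and $w(x,\cdot)$ integrate to one, \eqref{eq:xv} yields
\begin{gather*}
Q_1(u|y,z)-w(x,u)\approx\int g(u,v,z)w(x,v)\lambda(dv),\\
w(x_u,u)\approx w(x,u),\qquad\int w(x_v,v)\lambda(dv)-1\approx\int g(v,u,-z)\lambda(dv).
\end{gather*}
Each of these differences has second moment at most $C\Delta$, and the logarithm has a bounded second derivative on the relevant range. Therefore
\[
\log\frac{Q_1(u|y,z)}{w(x,u)}+\log\frac{Q_2(u|y,z)}{w(x,u)}\approx\int\Big(\frac{g(u,v,z)w(x,v)}{w(x,u)}-g(v,u,-z)\Big)\lambda(dv).
\]
In the expectation of the right side, $u$ is integrated against $\hat w(x,u)\lambda(du)$. By \eqref{eq:what}, \eqref{eq:xv} and the Cauchy--Schwarz inequality, replacing $\hat w$ by $w$ costs at most $C\Delta$. What remains is
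\[
\E\iint\big(g(u,v,z)w(x,v)-g(v,u,-z)w(x,u)\big)\lambda(du)\lambda(dv).
\]
This vanishes: exchange $u$ and $v$ in the second term, and use the symmetry of $z$. Adding \eqref{eq:KL} for $Q_1$ and $Q_2$, and dropping the second relative entropy, we obtain
\[
\E\,\KL(f\,\|\,\bar fQ_1)\le2(S_k-S_{k+1})+C\Delta .
\]

\emph{Step 3: conclusion.} As $Q_1\ge K^{-1}$, the triangle inequality for measures on $\R^d\times\mathsf U$ gives
\[
\int\Hel^2(P^{u,z},\bar f)\lambda(du)\le K\Hel^2(Q_1P^{\cdot,z},Q_1\bar f)\le2K\Hel^2(Q_1P^{\cdot,z},f)+2K\,\KL(f\,\|\,\bar fQ_1).
\]
By \eqref{eq:what} and \eqref{eq:Qw},
\[
\E\Hel^2(Q_1P^{\cdot,z},f)=\E\Big(\sqrt{Q_1(u|y,z)/\hat w(x,u)}-1\Big)^2\le C\Delta .
\]
Since $\iota_k\le4\E\int\Hel^2(P^{u,z},\bar f)\lambda(du)$, this proves \eqref{eq:telescope}.
\end{proof}

\subsection{Intermediate times and the sharp rate}

Lemma \ref{lem:entropy} concerns the end of each step, whereas \eqref{eq:alpha} is needed at all times. For $s\in(s_k,s_{k+1})$, let $P^u_s$ be the law of
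\[
x+\Theta_k(x,u)(\bZ_s-\bZ_{s_k})+2\Delta^{1/2}G,\qquad x\sim\nu_k,
\]
with $\Theta_k$ and $\bZ_s-\bZ_{s_k}$ held fixed.

\begin{Lemma}\label{lem:inside}
For $s\in(s_k,s_{k+1})$, we have $\E\iint\Hel^2(P_s^u,P_s^v)\lambda(du)\lambda(dv)\le C(\iota_k+\Delta)$.
\end{Lemma}

\begin{proof}
Condition on $\Gc_{s_k}$. Let $\epsilon=\Delta^{1/2}$ and $x\sim\nu_k$, and write $\|\cdot\|$ for the norm of $L^2(\nu_k)$. For maps $f,f':\R^d\to\R^d$, set
\[
d_\epsilon(f,f')=\Hel\big(\Lc(x+f(x)+\epsilon G),\Lc(x+f'(x)+\epsilon G)\big).
\]
This is a pseudometric, and $d_\epsilon(f,f')\le\|f-f'\|/(2\epsilon)$ by \eqref{eq:gauss}. It is almost invariant under adding a Lipschitz map $g$:
\begin{equation}\label{eq:shift}
d_{2\epsilon}(f+g,f'+g)\le d_\epsilon(f,f')+\frac{\mathrm{Lip}(g)}\epsilon\big(\|f\|+\|f'\|+\epsilon\sqrt d\big).
\end{equation}
To see this, apply the Markov kernel $y\mapsto y+g(y)+\sqrt3\epsilon G'$ to both laws in $d_\epsilon(f,f')$. By \eqref{eq:gauss}, the image of the first law lies within $\mathrm{Lip}(g)(\|f\|+\epsilon\sqrt d)/(2\sqrt3\epsilon)$ of $\Lc(x+f(x)+g(x)+2\epsilon G)$. The same holds with $f'$.

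Let $z=Z_s-Z_{s_k}$, and let $z'\sim\Nc(0,(\Delta_k-(s-s_k)/4)I)$ be independent of everything else. Put $z^\pm=z/2\pm z'$. Then $z=z^++z^-$, and each of $z^\pm$ has the law of $z_k$. Write $\Sigma^u=\Sigma_k(\cdot,u)$, $\bar L=L(u)+L(v)$, $\Lambda=1+\|\nu_k\|_2+\|\mu_k^\Dc\|_2$, and
\[
\mathsf r=\bar L^2\Lambda\,(\Delta+|z^+|^2+|z^-|^2)/\epsilon,\qquad\text{so that}\qquad\E\iint\mathsf r^2\,d\lambda\,d\lambda\le C\Delta .
\]
Removing the drift term costs $C\mathsf r$. Passing through $\Sigma^vz^++\Sigma^uz^-$ and using \eqref{eq:shift} twice, we find
\[
\Hel(P_s^u,P_s^v)\le d_{2\epsilon}(\Sigma^uz,\Sigma^vz)+C\mathsf r\le\sum_\pm d_\epsilon(\Sigma^uz^\pm,\Sigma^vz^\pm)+C\mathsf r .
\]
By \eqref{eq:F}, $\|F_k(\cdot,u,z^\pm)-\mathrm{id}-\Sigma^uz^\pm\|\le C\epsilon\mathsf r$, and likewise for $v$. Gaussian convolution does not increase $\Hel$, so
\[
d_\epsilon(\Sigma^uz^\pm,\Sigma^vz^\pm)\le\Hel(P_k^{u,z^\pm},P_k^{v,z^\pm})+C\mathsf r .
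\]
Squaring and integrating completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}\,(ii)]
We apply Lemma \ref{lem:compare} with $Y_0=\zeta_0+2\Delta^{1/2}G$ and $\vartheta_s=\one_A\Theta_k(\zeta_k,u_k)$ on $[s_k,s_{k+1})$. Since $|\zeta_{k+1}|\le2|\zeta_k|+1+\|\mu^\Dc_k\|_2$, we have $\vartheta\in L^4$. By \eqref{eq:close} and \eqref{eq:cut},
\begin{equation}\label{eq:Y}
\E|\vartheta_s-\theta_k|^2\le C\Delta,\qquad\text{and hence}\qquad\E\sup_s|Y_s-X^\Dc_s|^2\le C\Delta .
\end{equation}
Fix $s\in(s_k,s_{k+1})$. Put $\Kc_s^0=\Gc_s\vee\sigma(W_s-W_{s_k})$, $\Kc_s=\Kc_s^0\vee\sigma(Y_s)$ and $\hat\lambda=\Lc(u_k|\Kc_s)$.

\emph{Step 1: the conditional law of $u_k$.} We claim that
\begin{equation}\label{eq:post}
\E\Hel^2\big(\hat\lambda,w_k(Y_s,\cdot)\lambda\big)\le C(\iota_k+\Delta).
\end{equation}
Let $y(u)=\zeta_k+\Theta_k(\zeta_k,u)(\bZ_s-\bZ_{s_k})+2\Delta^{1/2}G$. Given $\Kc_s^0$, consider the following measures on $\R^d\times\mathsf U$, where $\bar P=\int P_s^v\lambda(dv)$:
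\begin{align*}
f_0&=\Lc(Y_s,u_k|\Kc_s^0),&f_1&=\Lc(y(u_k),u_k|\Kc_s^0),\\
f_2&=w_k(y,u)P_s^u(dy)\lambda(du),&f_3&=w_k(y,u)\bar P(dy)\lambda(du).
\end{align*}
We have $Y_s=y(u_k)$ on $A$ unless some earlier step was truncated. Each step is truncated with probability at most $16\E[L(u_j)^4|(\Delta_j,z_j)|^4]\le C\Delta^2$. Hence $\E\Hel^2(f_0,f_1)\le C\Delta$.

Next, consider the product measure $\Lc(X_k,\zeta_k,G|\Gc_{s_k})\otimes\lambda$. Weight it by $w_k(X_k,u)$ or by $w_k(y(u),u)$. The images of these two measures under the map $(y(u),u)$ are $f_1$ and $f_2$, respectively. Therefore
\[
\E\Hel^2(f_1,f_2)\le C\E\int|y(u)-X_k|^2\lambda(du)\le C\Delta .
\]
Finally, $w_k\le K$, convexity and Lemma \ref{lem:inside} give $\E\Hel^2(f_2,f_3)\le C(\iota_k+\Delta)$.

Let $\bar f_0$ be the first marginal of $f_0$, and let $f_4=w_k(y,u)\bar f_0(dy)\lambda(du)$. Then $\Hel(f_3,f_4)=\Hel(\bar P,\bar f_0)\le\Hel(f_3,f_0)$, so $\Hel(f_0,f_4)\le2\Hel(f_0,f_3)$. The left side of \eqref{eq:post} equals $\E\Hel^2(f_0,f_4)$, which proves the claim.

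\emph{Step 2: verification of \eqref{eq:alpha}.} We have
\[
|Y_s-X_k|\le|Y_{s_k}-X_k|+L(u_k)(1+|\zeta_k|+\|\mu_k^\Dc\|_2)|\bZ_s-\bZ_{s_k}| .
\]
The first term on the right is determined before $u_k$ is drawn. With \eqref{eq:Y}, this gives
\begin{equation}\label{eq:LY}
\E[L(u_k)^2|Y_s-X_k|^2]\le C\Delta,\qquad\text{and hence}\qquad\E|\vartheta_s-\Theta_k(Y_s,u_k)|^2\le C\Delta .
\end{equation}
By Lemma \ref{lem:c}\,(i), we may replace $\Lc(\vartheta_s|\Kc_s)$ in \eqref{eq:alpha} by $\hat\rho=\Lc(\Theta_k(Y_s,u_k)|\Kc_s)$ at a cost $C\Delta$. The laws $\hat\rho$ and $\rho_\h(s_k,Y_s,\mu_k^\Dc)$ are the images of $\hat\lambda$ and $w_k(Y_s,\cdot)\lambda$ under the same map $\Theta_k(Y_s,\cdot)$. Their Hellinger distance is thus controlled by \eqref{eq:post}.

Apply Lemma \ref{lem:c}\,(ii) with $\theta_*=\Theta_\h(s_k,Y_s,\mu_k^\Dc)$. For every $u$, we have $w_k(Y_s,u)\le K^2w_k(X_k,u)$ and
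\[
(|\Theta_k(Y_s,u)-\theta_*|-R)_+\le\big(|\Theta_k(X_k,u)-\Theta_\h(s_k,X_k,\mu_k^\Dc)|-R\big)_++(L(u)+K)|Y_s-X_k| .
\]
By \eqref{eq:LY}, both tail integrals have expectation at most $C(\tau(R)+\Delta)$. Thus \eqref{eq:alpha} holds with $\alpha_k=C(R^2(\iota_k+\Delta)+\tau(R))$. Lemma \ref{lem:entropy} gives $\sum_k\Delta_k\alpha_k\le C(R^2\ell\Delta+\tau(R))$, and Lemma \ref{lem:compare} concludes the proof.
\end{proof}

\section{Error Analysis of the Martingale Condition}\label{sec:mart}

Let $\hat J$ and $\hat q^0$ be candidates for the value function and the unregularized Iq-function. Let $\hat r_\h$ be the reward averaged over the policy and the population, and let $\beta\ge0$ be a fixed discount rate. Following \cite{RII}, set
\[
M^\h_s=e^{-\beta s}\hat J(s,\mu_s)+\int_0^se^{-\beta r}\big(\hat r_\h(r,\mu_r)-\hat q^0(r,\mu_r,\h)\big)dr,
\]
and define $M^{\Dc,\h}$ in the same way with $\mu^\Dc$. For a $\G$-progressive process $\eta$, write
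\[
\Rc_s(\eta)=\int_0^s\eta_r\,d(M_r^\h-M_r^{\Dc,\h}),\qquad\|\eta\|_{L^q}=\Big(\E\int_0^T|\eta_s|^qds\Big)^{1/q}.
\]

\begin{Assumption}\label{ass:J}
The function $\hat J$ and its derivatives $\partial_s\hat J$, $\partial_\mu\hat J$, $\partial_x\partial_\mu\hat J$, $\partial^2_\mu\hat J$ are jointly continuous. The last three are $K$-Lipschitz in the state and measure variables, and the last two are bounded by $K$. Moreover, $|\partial_\mu\hat J(s,\nu)(x)|\le K(1+|x|+\|\nu\|_2)$. The function
\[
\Phi(s,\nu)=\partial_s\hat J(s,\nu)-\beta\hat J(s,\nu)+\hat r_\h(s,\nu)-\hat q^0(s,\nu,\h)
\]
is continuous in $\nu$ and satisfies $|\Phi(s,\nu)|\le K(1+\|\nu\|_2^2)$.
\end{Assumption}

The conditions on $\hat J$ correspond to the class $C^{1,2}$ of \cite[Definition 3.1]{RI}. They concern only the approximator chosen by the planner.

\begin{Theorem}[Error of the martingale condition]\label{thm:mart}
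Let Assumption \ref{ass:J} hold, and let $q>2$.
\begin{enumerate}[label=\upshape(\roman*)]
\item As $|\Dc|\to0$,
\[
\sup_{\|\eta\|_{L^2}\le1}|\E\Rc_T(\eta)|\to0,\qquad\sup_{\|\eta\|_{L^q}\le1}\E\sup_{s\le T}|\Rc_s(\eta)|\to0 .
\]
\item Suppose also that $p\ge4$, $\mu\in\Pc_4$, and
\begin{equation}\label{eq:Phi}
|\Phi(s,\nu)-\Phi(s,\nu')|\le K(1+\|\nu\|_4^2+\|\nu'\|_4^2)\Wc_2(\nu,\nu').
\end{equation}
Then, for every $\kappa\in(0,1)$,
\[
\E\sup_{s\le T}|\Rc_s(\eta)|\le C_q\|\eta\|_{L^q}\big(|\Dc|^{1/2}+e_\Dc\big),\qquad|\E\Rc_T(\eta)|\le C_\kappa\|\eta\|_{L^2}\big(|\Dc|^{1/2}+e_\Dc^{\,\kappa}\big).
\]
\end{enumerate}
In particular, in the setting of (ii) and Corollary \ref{cor:rates}\,(i) with $\Ent(\mu)<\infty$, the pathwise error is at most $C_q(1+\Ent(\mu)_+)^{1/2}\|\eta\|_{L^q}|\Dc|^{1/2}$.
\end{Theorem}

\begin{proof}
Let $\Xi$ be a square-integrable law of a pair $(x,\theta)$, with first marginal $\nu$. The block $\theta^W$ may have any number of columns. Define
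\begin{align*}
\Gamma(s,\Xi)={}&\int\Big(\theta^b\cdot\partial_\mu\hat J(s,\nu)(x)+\tfrac12\Tr\big[(\theta^W(\theta^W)^\top+\theta^B(\theta^B)^\top)\partial_x\partial_\mu\hat J(s,\nu)(x)\big]\Big)d\Xi\\
&+\tfrac12\iint\Tr\big[\theta^B(\tilde\theta^B)^\top\partial_\mu^2\hat J(s,\nu)(x,\tilde x)\big]\,\Xi(dx,d\theta)\,\Xi(d\tilde x,d\tilde\theta),\\
\Gamma_o(s,\Xi)={}&\int(\theta^B)^\top\partial_\mu\hat J(s,\nu)(x)\,d\Xi .
\end{align*}
Compare two such laws under an optimal coupling, with $\varpi=\Wc_2(\Xi,\Xi')$. The Cauchy--Schwarz inequality handles every term except $\int|\theta|^2\min\{1,|x-x'|\}$. For that term we either use fourth moments or split at $|\theta|=R$. For all $R>0$, this gives
\begin{align}
|\Gamma(s,\Xi)-\Gamma(s,\Xi')|&+|\Gamma_o(s,\Xi)-\Gamma_o(s,\Xi')|\le C(1+\|\Xi\|_2^2+\|\Xi'\|_2^2)\varpi\nonumber\\
&+C\min\Big\{\|\Xi\|_4^2\varpi,\ R^2\varpi+\int|\theta|^2\one_{\{|\theta|>R\}}d\Xi\Big\}.\label{eq:Gamma}
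\end{align}

For $s\in[s_k,s_{k+1})$, let $\Xi^\Dc_s$ be the law of $(X^\Dc_s,\Theta(s,X_s^\Dc,\mu_s^\Dc,a_k))$ given $\Gc_s$. Let $\Xi_s$ and $\tilde\Xi_k$ be the images of $\mu_s$ and $\mu^\Dc_k$ under $x\mapsto(x,\cc_\h(s,x,\mu_s))$ and $x\mapsto(x,\cc_\h(s_k,x,\mu_k^\Dc))$, respectively.

It\^o's formula for conditional laws \cite[Theorem 4.14]{CD} says that $\hat J(s,\mu^\Dc_s)$ has drift $\partial_s\hat J+\Gamma(s,\Xi_s^\Dc)$ and $dB$-coefficient $\Gamma_o(s,\Xi_s^\Dc)$. By \eqref{eq:merged}, the same holds for $\hat J(s,\mu_s)$ with $\Xi_s$. Since the second derivatives of $\hat J$ are bounded, the formula extends from bounded to square-integrable coefficients by truncation. Thus $d(M_s^\h-M_s^{\Dc,\h})=e^{-\beta s}(I_s\,ds+I^o_s\cdot dB_s)$, where
\[
I_s=\Phi(s,\mu_s)-\Phi(s,\mu_s^\Dc)+\Gamma(s,\Xi_s)-\Gamma(s,\Xi^\Dc_s),\qquad I_s^o=\Gamma_o(s,\Xi_s)-\Gamma_o(s,\Xi_s^\Dc).
\]
Put $U_s=|I_s|+|I^o_s|$. Then $U_s\le C\Lambda_2$, so the stochastic integral in $\Rc(\eta)$ is a martingale for $\eta\in L^2$. By the Cauchy--Schwarz and BDG inequalities,
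\begin{equation}\label{eq:BDG}
|\E\Rc_T(\eta)|\le\|\eta\|_{L^2}\|U\|_{L^2},\qquad\E\sup_s|\Rc_s(\eta)|\le C\E\Big(\int_0^T\eta_s^2U_s^2\,ds\Big)^{1/2}.
\end{equation}

Both $\Gamma$ and $\Gamma_o$ depend on $\Xi$ only through $\nu$ and the conditional means, given $x$, of $\theta^b$, $\theta^B$ and $\theta^W(\theta^W)^\top+\theta^B(\theta^B)^\top$. They therefore take the same values at $\Xi^\Dc_{s_k}$ and at $\tilde\Xi_k$. Let $\mathsf w=\sup_s\Wc_2(\mu_s,\mu^\Dc_s)$. By \eqref{eq:lip},
\[
\Wc_2(\Xi^\Dc_{s_k},\Xi^\Dc_s)+\Wc_2(\tilde\Xi_k,\Xi_s)\le C\varpi_s,\qquad\varpi_s:=\Delta^{1/2}\Lambda_2+\omega_s+\mathsf w .
\]
We apply \eqref{eq:Gamma} to these two pairs, with $\Xi=\Xi^\Dc_{s_k}$ and $\Xi=\tilde\Xi_k$.

For (i), Theorem \ref{thm:flow}\,(i) shows that $\varpi_s\to0$ in probability. The tail integrals in \eqref{eq:Gamma} tend to zero in $L^1$ as $R\to\infty$, uniformly in the grid, by Lemma \ref{lem:moments}. Together with the continuity of $\Phi$, this gives $U_s\to0$ in probability for each $s$. As $\Lambda_2$ has bounded moments of every order, $\|U\|_{L^r}\to0$ for all $r<\infty$. Now use \eqref{eq:BDG} and H\"older's inequality.

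For (ii), the other branch of \eqref{eq:Gamma} and \eqref{eq:Phi} give $U_s\le C\Lambda_4\varpi_s$. By \eqref{eq:BDG}, Lemma \ref{lem:moments} and H\"older's inequality,
\[
\E\sup_s|\Rc_s(\eta)|\le C\big\|\eta\Lambda_4(\Delta^{1/2}\Lambda_2+\omega)\big\|_{L^2}+C\|\eta\Lambda_4\|_{L^2}\,e_\Dc\le C_q\|\eta\|_{L^q}(\Delta^{1/2}+e_\Dc).
\]
Since $\mathsf w\le2\Lambda_4$, we also have $\E[\Lambda_4^2\mathsf w^2]\le C\E[\Lambda_4^{4-2\kappa}\mathsf w^{2\kappa}]\le C_\kappa e_\Dc^{2\kappa}$. This gives the second bound.
\end{proof}

We next quantify the convergence of the learnt parameters in \cite[Proposition 4.1]{RII}. Let $\psi$ collect the parameters of $\hat J$ and $\hat q^0$. Let the test policy $\h$ be drawn from a law $\mathcal U$, and let $\eta^{\psi,\h}(s,\nu)$ be vector-valued test functions. Define
\[
\Psi(\psi)=\int\E\Big[\int_0^T\eta^{\psi,\h}(s,\mu_s)\,dM^\h_s\Big]\mathcal U(d\h),
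\]
and define $\Psi^\Dc$ in the same way with $\mu^\Dc$ and $M^{\Dc,\h}$.

\begin{Proposition}\label{prop:param}
Suppose that the conditions of Theorem \ref{thm:mart}\,(ii) hold with constants independent of $(\psi,\h)$. Suppose that $\eta^{\psi,\h}$ obeys the same growth and Lipschitz bounds as $\Phi$, and that $|\Psi(\psi)|\ge c|\psi-\psi^*|$ for all $\psi$ and some $c>0$. Then every zero $\psi^\Dc$ of $\Psi^\Dc$ satisfies
\[
|\psi^\Dc-\psi^*|\le Cc^{-1}\big(|\Dc|^{1/2}+\sup\nolimits_\h e_\Dc\big).
\]
\end{Proposition}

\begin{proof}
The process $\eta^{\psi,\h}(s,\mu_s^\Dc)$ is bounded in $L^4$. By Theorem \ref{thm:mart}\,(ii), replacing $M^{\Dc,\h}$ by $M^\h$ in $\Psi^\Dc$ costs $C(\Delta^{1/2}+\sup_\h e_\Dc)$. The drift of $M^\h$ is bounded by $C\Lambda_2$. Replacing $\mu^\Dc$ by $\mu$ in the test function therefore costs, for each $\h$, at most $C\E[\Lambda_2\Lambda_4\mathsf w]\le Ce_\Dc$. It remains to note that $c|\psi^\Dc-\psi^*|\le|\Psi(\psi^\Dc)-\Psi^\Dc(\psi^\Dc)|$.
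\end{proof}

\section{Examples and Optimality of the Rates}\label{sec:ex}

In this section $d=m=n=T=1$, and $\Dc_N$ is the uniform grid with $\Delta=1/N$.

\subsection{The order one half is exact}

Let $\Ac=[-\sqrt3,\sqrt3]$, let $\h$ be the uniform policy, and let $\mu=\Nc(0,1)$. Consider
\[
dX^\Dc_s=a_k\,ds+dW_s+a_k\,dB_s,
\]
with $\beta=0$, no running reward, terminal reward $x^2$, and entropy weight $\gamma$. Then $\mu_s=\Nc(0,1+2s)$. With $c=2+\gamma\log(2\sqrt3)$, the value function and the unregularized Iq-function of $\h$ are
\[
\hat J(s,\nu)=\|\nu\|_2^2+c(1-s),\qquad\hat q^0(s,\nu,\h')=-c+\iint(2ax+1+a^2)\,\h'(da|x)\nu(dx).
\]
All conditions of Corollary \ref{cor:rates}\,(i) and Theorem \ref{thm:mart}\,(ii) hold, $\Ent(\mu)$ is finite, and $M^\h$ is constant.

\begin{Proposition}\label{prop:sharp}
In this model,
\[
\liminf_{N\to\infty}N\,\E\Wc_2^2(\mu_1^{\Dc_N},\mu_1)\ge\frac16,\qquad\sup_{|\eta|\le1}\Big|\E\int_0^1\eta_s\,dM_s^{\Dc_N,\h}\Big|\ge N^{-1/2}.
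\]
Moreover, for every positive sequence $\varepsilon_N=o(N^{-1/2})$, there is a single bounded $\G$-progressive process $\eta$ with
\[
\limsup_{N\to\infty}\varepsilon_N^{-1}\Big|\E\int_0^1\eta_s\,dM_s^{\Dc_N,\h}\Big|=\infty .
\]
\end{Proposition}

\begin{proof}
Put $\tilde B_s=s+B_s$. The actions are independent and centered, with unit variance. Hence
\[
\|\mu^\Dc_s\|_2^2=1+s+\sum_k(\tilde B_{s\wedge s_{k+1}}-\tilde B_{s\wedge s_k})^2 .
\]
By the central limit theorem, $\sqrt N(\|\mu^\Dc_1\|_2^2-3)$ converges in law to $\Nc(0,2)$. Since $\Wc_2(\mu_1^\Dc,\mu_1)\ge|\,\|\mu_1^\Dc\|_2-\sqrt3\,|$, Fatou's lemma gives the first bound.

Next, $M_s^{\Dc,\h}=\|\mu_s^\Dc\|_2^2-2s+c$, so $dM_s^{\Dc,\h}=2(\tilde B_s-\tilde B_{\delta(s)})\,d\tilde B_s$. For $\eta_s=\mathrm{sign}(\tilde B_s-\tilde B_{\delta(s)})$,
\[
\E\int_0^1\eta_s\,dM_s^{\Dc,\h}=2\int_0^1\E|\tilde B_s-\tilde B_{\delta(s)}|\,ds\ge\frac43\sqrt{\frac{2\Delta}\pi}\ge\sqrt\Delta .
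\]
The last claim follows from the uniform boundedness principle on the Banach space of bounded $\G$-progressive processes.
\end{proof}

Thus a first-order bias, such as the one obtained in \cite{JOZ} under smoothness conditions, cannot hold for all the adapted test processes in \eqref{eq:source}.

\subsection{The roles of the initial law and of the moments}

The factor $\ell$ in Corollary \ref{cor:rates}\,(i) cannot be replaced by a constant for singular initial laws. Take $dX_s^\Dc=a_k\,dB_s$ with the same policy and $\mu=\delta_0$. Then $\mu_s=\Nc(0,s)$ and $\|\mu^\Dc_k\|_2^2=\Delta\sum_{j\le k}g_j^2$, with independent standard Gaussian variables $g_j$. By the law of the iterated logarithm,
\[
\frac{e_\Dc^2}\Delta\ge\E\max_{k\le N}\Big(\Big(\sum_{j\le k}g_j^2\Big)^{1/2}-\sqrt k\Big)^2\longrightarrow\infty .
\]

The exponent in Corollary \ref{cor:rates}\,(iii) is also optimal for bounds that are uniform over policies. Let $p\ge4$, $N\ge2$, $\mu=\delta_0$ and $dX_s^\Dc=a_k\,dW_s$. Let $a_k=\Delta^{-1/p}$ with probability $\Delta$, and $a_k=0$ otherwise. Assumptions \ref{ass:model} and \ref{ass:policy} hold with constants independent of $\Delta$. The law $\mu^\Dc_1$ has an atom of mass at least $1/4$ at zero, whereas $\mu_1=\Nc(0,\Delta^{1-2/p})$. Hence $e_\Dc^2\ge c\Delta^{1-2/p}$ for an absolute constant $c>0$.

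We do not determine the exact logarithmic factors for singular initial laws or for Gaussian actions. Nor do we claim that the bound of Theorem \ref{thm:flow}\,(i), for policies outside Assumption \ref{ass:policy}, is optimal.

\begin{thebibliography}{99}
\bibitem{AJK} A. Alfonsi, B. Jourdain and A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.} 20, 2015. arXiv:1405.7007.
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 89--96, 1981.
\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications II}. Springer, 2018.
\bibitem{Gy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 501--516, 1986.
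\bibitem{JOZ} Y. Jia, D. Ouyang and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.
\bibitem{JWYY} Y. Jia, X. Wei, X. Yu and F. Yuan. Diffusion limit of mean-field MDPs with randomized policies and common noises. arXiv:2612.38391, 2026.
\bibitem{JZ22} Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{JZ23} Y. Jia and X. Y. Zhou. q-Learning in continuous time. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 457--490, 1983.
\bibitem{LSZ} D. Lacker, M. Shkolnikov and J. Zhang. Superposition and mimicking theorems for conditional McKean--Vlasov equations. \emph{J. Eur. Math. Soc.} 25, 2023. arXiv:2004.00099.
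\bibitem{LBL} C. Le Bris and P.-L. Lions. Existence and uniqueness of solutions to Fokker--Planck type equations with irregular coefficients. \emph{Comm. Partial Differential Equations} 33, 1272--1317, 2008.
\bibitem{LL} F. Legoll and T. Leli\`evre. Effective dynamics using conditional expectations. \emph{Nonlinearity} 23, 2131--2163, 2010.
\bibitem{RI} Z. Ren, X. Wei, X. Yu and X. Y. Zhou. Continuous-time q-learning for mean-field control with common noise, part-I: Theoretical foundations. arXiv:2604.27372, 2026.
\bibitem{RII} Z. Ren, X. Wei, X. Yu and X. Y. Zhou. Continuous-time q-learning for mean-field control with common noise, part-II: q-learning algorithms. arXiv:2604.27378, 2026.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{WY} X. Wei and X. Yu. Continuous time q-learning for mean-field control problems. \emph{Appl. Math. Optim.} 91, 2025.
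\end{thebibliography}

\end{document}
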